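# Strong convergence of a self-adaptive Tseng extragradient method: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jolaoso (2021) stated that a Halpern–Tseng method with line search converges strongly to a common solution of a variational inequality and a fixed point problem. The space is 2-uniformly convex and uniformly smooth, the cost operator is monotone and uniformly continuous, and the fixed point mapping is relatively nonexpansive. We show that this statement is false as printed, already in dimension two. We give a short proof of it under two additional conditions: a bound on the line search parameter, and a joint continuity condition on the cost operator and the duality mapping. Neither condition can be omitted, and both are automatic in Hilbert spaces. The same proof gives the stated conclusion under the original hypotheses alone for a modified method, which coincides with the original one in Hilbert spaces.

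**Keywords:** variational inequality, monotone operator, Tseng's method, line search, Halpern iteration, Banach spaces

**MSC 2020:** 65K15, 47J25, 65J15, 90C33

## 1 Introduction

Consider a real Banach space $E$, a nonempty closed convex set $C\subset E$ and a monotone operator $A:E\to E^*$. The variational inequality (VI) asks for a point

$$p\in C\quad\text{with}\quad \langle Ap,v-p\rangle\ge 0\quad\forall v\in C. \tag{1.1}$$

Its solutions form the set $VI(C,A)$. Given also a mapping $S:E\to E$, we look for a point of $\Gamma:=VI(C,A)\cap \operatorname{Fix}(S)$.

In Hilbert spaces, Tseng [1] replaced the second projection of the extragradient method by an explicit correction, and chose the stepsize by an Armijo-type search. For Lipschitz continuous $A$, Shehu [2] extended this method to 2-uniformly convex and uniformly smooth spaces. With $J$ the duality mapping and $\Pi_C$ the generalized projection, the step reads

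$$y_n=\Pi_CJ^{-1}(Jx_n-\alpha_nAx_n),\qquad z_n=J^{-1}\big(Jy_n-\alpha_n(Ay_n-Ax_n)\big). \tag{1.2}$$

For fixed points of relatively nonexpansive mappings, Nilsrakoo and Saejung [3] combined Halpern's anchoring with a Mann step. Aoyama, Kimura and Kohsaka [4] derived their result from an abstract convergence theorem. Jolaoso [5] joined the two lines of work by following (1.2) with

$$x_{n+1}=J^{-1}\big(\beta_nJx_1+(1-\beta_n)(\delta_nJz_n+(1-\delta_n)JSz_n)\big). \tag{1.3}$$

His main result [5, Theorem 3.8] asserts that $x_n\to\Pi_\Gamma x_1$ for every uniformly continuous monotone $A$ and every line search parameter $\mu\in(0,1)$.

**That assertion is false as printed, so it cannot be proved at full strength.** We prove the following instead.

1. The method of [5] converges as asserted under two additional conditions, (B1) and (B2) below (Theorem 3.6). They justify two steps that are unsupported in [5]. In Hilbert spaces they are automatic, so there the result holds at full strength (Corollary 3.7).
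2. After a change to the step (1.2), which has no effect in Hilbert spaces, the conclusion holds under exactly the hypotheses of [5] (Theorem 3.9).
3. For the unchanged method, neither (B1) nor (B2) can be omitted (Section 4).

The strong convergence proofs in [2,4,5] establish boundedness, the decay of the residuals and a Halpern recursion by separate estimates. They then run the limiting argument twice, the second time along the indices given by Maingé's lemma [6]. The lemmas of Saejung and Yotkaew [7] and of He and Yang [8] move this case distinction into a statement about real sequences.

Here a single identity, applied to the three terms of (1.3) at once, gives all three estimates. A direct contradiction with the minimality of $\Pi_\Gamma x_1$ then finishes the proof. We need no lemma on real sequences, no auxiliary functional $V$ and no convexity gauge $g$. One short lemma handles both the termination of the line search and the weak cluster points, without comparing projections for different stepsizes. The origin of each ingredient is recorded in Remark 4.3.

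## 2 Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth, and $\rightharpoonup$ denotes weak convergence. Then $E$ is reflexive. The duality mapping $J$, which is the derivative of $\frac12\|\cdot\|^2$, is a bijection from $E$ onto $E^*$. It satisfies $\langle Jx,x\rangle=\|x\|^2=\|Jx\|^2$ and is uniformly continuous on bounded sets [9]. Put

$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$

This function is convex and continuous in $x$, hence weakly lower semicontinuous in $x$. By 2-uniform convexity [10], there is $\tau>0$ with

$$\phi(x,y)\ge\tau\|x-y\|^2\quad\forall x,y\in E. \tag{2.1}$$

We let $\tau$ be the largest such constant. Taking $y=0$ shows that $\tau\le1$. In Hilbert spaces $\tau=1$. In $L^p$ spaces of dimension at least two with $1<p\le 2$, one has $\tau=p-1$ [10,11].

A mapping $S:E\to E$ is *relatively nonexpansive* if it has the following two properties:

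- $\operatorname{Fix}(S)\ne\emptyset$, and $\phi(p,Sx)\le\phi(p,x)$ for all $p\in\operatorname{Fix}(S)$ and $x\in E$;
- $u_k\rightharpoonup q$ and $\|u_k-Su_k\|\to0$ imply $q\in\operatorname{Fix}(S)$.

We quote three standard facts.

**Lemma 2.1.** *Let $C\subset E$ be nonempty, closed and convex.*

(i) [12] *For $x\in E$, the function $\phi(\cdot,x)$ has a unique minimizer $\Pi_Cx$ on $C$. It is the only $y\in C$ with $\langle Jx-Jy,v-y\rangle\le0$ for all $v\in C$.*

(ii) (Minty's lemma [9]) *If $A$ is monotone and continuous, then $q\in VI(C,A)$ if and only if $q\in C$ and $\langle Av,v-q\rangle\ge0$ for all $v\in C$. In particular, $VI(C,A)$ is closed and convex.*

(iii) [13, Proposition 2.4] *The fixed point set of a relatively nonexpansive mapping is closed and convex.*

The next two lemmas are also known. We include their proofs.

**Lemma 2.2.** *For all $p,x,y,z\in E$,*

$$\phi(p,z)=\phi(p,x)-\phi(y,x)+\phi(y,z)-2\langle Jx-Jz,y-p\rangle, \tag{2.2}$$

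$$\phi(x,y)\le\tau^{-1}\|Jx-Jy\|^2. \tag{2.3}$$

*If $Jw=\sum_i\theta_iJu_i$ is a finite convex combination, then*

$$\phi(p,w)=\sum_i\theta_i\big(\phi(p,u_i)-\phi(w,u_i)\big). \tag{2.4}$$

*Proof.* By definition,

$$\phi(p,u)-\phi(w,u)=\|p\|^2-\|w\|^2-2\langle Ju,p-w\rangle .$$

The right side is affine in $Ju$, which gives (2.4). Taking $w=y$ and subtracting the case $u=x$ from the case $u=z$ gives (2.2). Finally, (2.2) with $p=x$ and $z=y$, together with (2.1), yields

$$\phi(x,y)\le2\|Jx-Jy\|\,\|x-y\|-\tau\|x-y\|^2\le\tau^{-1}\|Jx-Jy\|^2.\qquad\square$$

**Lemma 2.3.** *If $A:E\to E^*$ is uniformly continuous, there is $K>0$ with $\|Au-Av\|\le K(1+\|u-v\|)$ for all $u,v\in E$.*

*Proof.* Choose $\eta>0$ such that $\|Au-Av\|\le1$ whenever $\|u-v\|\le\eta$. Any segment $[u,v]$ can be cut into at most $1+\|u-v\|/\eta$ pieces of length at most $\eta$. Apply the triangle inequality. $\square$

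## 3 Main results

We begin with the hypotheses and the method of [5]. Uniform smoothness is missing from the list of assumptions there, but it is stated in the abstract of [5] and used in its proofs.

**Assumption 3.1.**

- (A1) $E$ is 2-uniformly convex and uniformly smooth, and $C\subset E$ is nonempty, closed and convex.
- (A2) $A:E\to E^*$ is uniformly continuous and monotone, that is, $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$.
- (A3) $S:E\to E$ is relatively nonexpansive.
- (A4) $\Gamma\neq\emptyset$.
- (A5) $\beta_n,\delta_n\in(0,1)$, $\beta_n\to0$, $\sum_n\beta_n=\infty$ and $0<\liminf\delta_n\le\limsup\delta_n<1$.

**Algorithm 3.2.**

**Step 0:** Fix $\gamma>0$, $l,\mu\in(0,1)$ and $x_1\in E$. For $x\in E$ and $t>0$, write $Y(x,t)=\Pi_CJ^{-1}(Jx-tAx)$. Call $t$ *accepted at $x$* if $y=Y(x,t)$ satisfies

$$t\|Ax-Ay\|\le\mu\|x-y\|, \tag{3.1}$$

and *rejected at $x$* otherwise.

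**Step 1:** Given $x_n$, let $\alpha_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ that is accepted at $x_n$. Put $y_n=Y(x_n,\alpha_n)$.

**Step 2:** Define $z_n$ by (1.2) and $x_{n+1}$ by (1.3), and return to Step 1.

The two additional conditions are:

- (B1) $\mu<\tau$.
- (B2) For all bounded sequences $\{u_k\},\{v_k\}$ with $0<\|u_k-v_k\|\to0$,
$$\frac{\|Au_k-Av_k\|\,\|Ju_k-Jv_k\|}{\|u_k-v_k\|}\to0 .$$

**Remark 3.3.** Under (A1) and (A2), condition (B2) holds if either $A$ or $J$ is Lipschitz continuous on bounded sets. It also holds if both are Hölder continuous on bounded sets, with exponents whose sum exceeds $1$.

For $y=Y(x,t)$, we use the notation

$$r=Jx-Jy,\qquad d=r-t(Ax-Ay).$$

By Lemma 2.1(i), $y$ is the only point of $C$ for which

$$\langle r-tAx,v-y\rangle\le0\quad\forall v\in C. \tag{3.2}$$

Adding $t\langle Ay,v-y\rangle$ to both sides and using monotonicity, we get

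$$\langle d,v-y\rangle\le t\langle Av,v-y\rangle\quad\forall v\in C. \tag{3.3}$$

The first lemma contains everything we need about the line search.

**Lemma 3.4.** *Assume (A1), (A2) and (B2). Let $u_k\rightharpoonup q$, $t_k>0$ and $v_k=Y(u_k,t_k)$. Then $q\in VI(C,A)$ if either*

(i) *$\inf_k t_k>0$ and $\|u_k-v_k\|\to0$, or*

(ii) *$t_k\to0$ and each $t_k$ is rejected at $u_k$.*

*Moreover, the search in Step 1 terminates at every $x\in E$.*

*Proof.* Let $r_k,d_k$ correspond to $(u_k,t_k)$. We claim that

$$\|u_k-v_k\|\to0\quad\text{and}\quad \|r_k\|/t_k\to0. \tag{3.4}$$

Under (i), this follows from the uniform continuity of $J$ on bounded sets. Under (ii), rejection and Lemma 2.3 give

$$\mu\|u_k-v_k\|<t_k\|Au_k-Av_k\|\le t_kK(1+\|u_k-v_k\|).$$

Hence $0<\|u_k-v_k\|\to0$, and by (B2),

$$\frac{\|r_k\|}{t_k}\le\frac{\|Au_k-Av_k\|\,\|r_k\|}{\mu\|u_k-v_k\|}\to0. \tag{3.5}$$

This proves (3.4). It follows that $v_k\rightharpoonup q$, so $q\in C$, and that $d_k/t_k\to0$ by (A2). Divide (3.3) by $t_k$ and let $k\to\infty$. We obtain $\langle Av,v-q\rangle\ge0$ for all $v\in C$, so $q\in VI(C,A)$ by Minty's lemma.

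Suppose that every $\gamma l^k$ is rejected at $x$. Then (ii) with $u_k=x$ gives $x\in VI(C,A)$. Thus $y=x$ satisfies (3.2), so $Y(x,\gamma)=x$ and $\gamma$ is accepted, a contradiction. $\square$

Next comes the usual descent estimate for Tseng's step.

**Lemma 3.5.** *Assume (A1), (A2) and (B1). There is $c>0$ such that, whenever $z_n$ is defined and $p\in VI(C,A)$,*

$$\phi(p,z_n)\le\phi(p,x_n)-c\|x_n-y_n\|^2\quad\text{and}\quad\|z_n-x_n\|\le2\|x_n-y_n\|. \tag{3.6}$$

*Proof.* We drop the index $n$. By (2.1), (2.3) and (3.1),

$$\tau\|y-z\|^2\le\phi(y,z)\le\tau^{-1}\mu^2\|x-y\|^2 .$$

So $\|y-z\|\le\|x-y\|$, which gives the second inequality. Next, $Jx-Jz=d$, and (3.3) with $v=p$ gives $\langle d,y-p\rangle\ge0$. Hence (2.2) and (2.1) give the first inequality with $c=\tau-\mu^2/\tau>0$. $\square$

We can now prove strong convergence.

**Theorem 3.6.** *Assume (A1)–(A5), (B1) and (B2). Then Algorithm 3.2 is well defined and $x_n\to\Pi_\Gamma x_1$ in norm.*

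*Proof.* The iterates exist by Lemma 3.4, and $p=\Pi_\Gamma x_1$ exists by Lemma 2.1. Put $s_n=\phi(p,x_n)$ and

$$\rho_n=c\|x_n-y_n\|^2+\delta_n\phi(x_{n+1},z_n)+(1-\delta_n)\phi(x_{n+1},Sz_n)\ge0 .$$

Apply (2.4) to (1.3), and use $\phi(p,Sz_n)\le\phi(p,z_n)$ and (3.6). This gives

$$s_{n+1}\le(1-\beta_n)(s_n-\rho_n)+\beta_n\big(s_1-\phi(x_{n+1},x_1)\big). \tag{3.7}$$

By induction $s_n\le s_1$, so $\{x_n\}$ is bounded.

Fix $\varepsilon>0$. We claim that

$$s_{n+1}\le(1-\beta_n)s_n+\beta_n\varepsilon\quad\text{for all large }n. \tag{3.8}$$

If not, then by (3.7) there are infinitely many $n$ with

$$\frac{1-\beta_n}{\beta_n}\,\rho_n+\phi(x_{n+1},x_1)<s_1-\varepsilon. \tag{3.9}$$

Among these indices, choose a subsequence along which $x_n\rightharpoonup q$ and $\alpha_n\to\alpha\in[0,\gamma]$. Along it, $\rho_n\to0$ because $\beta_n\to0$. By (2.1), (A5) and (3.6), the vectors

$$x_n-y_n,\qquad z_n-x_n,\qquad x_{n+1}-z_n,\qquad x_{n+1}-Sz_n$$

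all tend to $0$ along the subsequence. Hence $z_n\rightharpoonup q$ and $z_n-Sz_n\to0$, so $q\in\operatorname{Fix}(S)$.

Also $q\in VI(C,A)$. If $\alpha>0$, this is Lemma 3.4(i). If $\alpha=0$, it is Lemma 3.4(ii) for the steps $\alpha_n/l$, which are rejected at $x_n$ once $\alpha_n<\gamma$.

Thus $q\in\Gamma$. Since $x_{n+1}\rightharpoonup q$ along the subsequence, (3.9) and weak lower semicontinuity give $\phi(q,x_1)\le\phi(p,x_1)-\varepsilon$. This contradicts the definition of $p$ and proves (3.8).

By (3.8), for some $m$ and all $n\ge m$,

$$s_{n+1}-\varepsilon\le(s_m-\varepsilon)\prod_{k=m}^n(1-\beta_k).$$

The product tends to $0$ by (A5), so $\limsup s_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $s_n\to0$, and $x_n\to p$ by (2.1). $\square$

In a Hilbert space, $\tau=1$ and $J$ is the identity, so (B1) and (B2) hold. We therefore recover [5, Corollary 3.9] in full.

**Corollary 3.7.** *Let $E$ be a Hilbert space and assume (A1)–(A5). For all $\gamma>0$ and $l,\mu\in(0,1)$, Algorithm 3.2 is well defined and $\{x_n\}$ converges in norm to the metric projection of $x_1$ onto $\Gamma$.*

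In Banach spaces, both additional conditions disappear if we replace $Jx-Jy$ by $J(x-y)$ and damp the correction. The price is a different convex subproblem and the use of the constant $\tau$.

**Algorithm 3.8.** Proceed as in Algorithm 3.2, with the same test (3.1) and the same update (1.3), but define

$$Y(x,t)=\operatorname*{argmin}_{v\in C}\Big\{t\langle Ax,v\rangle+\tfrac12\|v-x\|^2\Big\},$$

$$Jz_n=Jx_n-\lambda\big(J(x_n-y_n)-\alpha_n(Ax_n-Ay_n)\big),\qquad\lambda=\frac{\tau^2(1-\mu)}{1-\mu\tau}.$$

The minimizer exists and is unique, since the function is continuous, coercive and strictly convex on a reflexive space. In a Hilbert space, $Y(x,t)=P_C(x-tAx)$ and $\lambda=1$, so the two algorithms coincide.

**Theorem 3.9.** *Assume only (A1)–(A5). For all $\gamma>0$ and $l,\mu\in(0,1)$, Algorithm 3.8 is well defined and $x_n\to\Pi_\Gamma x_1$ in norm.*

*Proof.* Now put $r=J(x-y)$, and again $d=r-t(Ax-Ay)$. Then (3.2) is the necessary and sufficient optimality condition for $y=Y(x,t)$, and (3.3) follows as before.

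The proof of Lemma 3.4 applies without (B2), because now $\|r_k\|=\|u_k-v_k\|$. Indeed, (3.4) is immediate under (i), and the limit in (3.5) follows from (A2). The proof of Theorem 3.6 uses the definitions of $y_n$ and $z_n$ only through Lemma 3.4 and (3.6). So it remains to verify (3.6).

Drop the index $n$ and put $h=x-y$. By (3.1), $\|Jh-d\|\le\mu\|h\|$. Hence $\|d\|\le2\|h\|$ and $\langle d,h\rangle\ge(1-\mu)\|h\|^2$. The definition of $\lambda$ says that

$$\frac1\tau-1=\Big(\frac\tau\lambda-1\Big)(1-\mu),$$

and in particular $\lambda\le\tau$. By (2.3),

$$
\begin{aligned}
\|d\|^2-2\langle d,h\rangle&=\phi(h,J^{-1}d)-\|h\|^2\le\Big(\frac{\mu^2}{\tau}-1\Big)\|h\|^2\\
&\le\Big(\frac1\tau-1\Big)\|h\|^2-(1-\mu^2)\|h\|^2\\
&\le2\Big(\frac\tau\lambda-1\Big)\langle d,h\rangle-(1-\mu^2)\|h\|^2 .
\end{aligned}
$$

For $p\in VI(C,A)$, (3.3) gives $\langle d,x-p\rangle\ge\langle d,h\rangle$. Now use (2.2) with $x$ in place of $y$, then (2.3), and then the last display:

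$$
\begin{aligned}
\phi(p,z)-\phi(p,x)&=\phi(x,z)-2\lambda\langle d,x-p\rangle\\
&\le\frac{\lambda^2}{\tau}\|d\|^2-2\lambda\langle d,h\rangle\le-\frac{\lambda^2(1-\mu^2)}{\tau}\|h\|^2 .
\end{aligned}
$$

Finally, (2.1) and (2.3) give $\|z-x\|\le\lambda\|d\|/\tau\le2\|h\|$. This proves (3.6). $\square$

## 4 Counterexamples

Both examples concern Algorithm 3.2 and satisfy (A1)–(A5). Let $E=\mathbb R^2$ with the $\ell^{4/3}$ norm. Then $\tau=1/3$, the dual norm is the $\ell^4$ norm, and

$$J^{-1}(f_1,f_2)=\frac{(f_1^3,f_2^3)}{\sqrt{f_1^4+f_2^4}}\qquad\text{for }(f_1,f_2)\ne0 .$$

Take $C=E$ and $S=I$. Let $l\in(0,1)$ be arbitrary, and let $\{\beta_n\},\{\delta_n\}$ be any sequences satisfying (A5). Then $\Gamma=A^{-1}(0)$, and the iteration becomes

$$Jy_n=Jx_n-\alpha_nAx_n,\qquad Jz_n=Jx_n-\alpha_nAy_n,\qquad Jx_{n+1}=\beta_nJx_1+(1-\beta_n)Jz_n .$$

**Example 4.1** (Condition (B2) cannot be omitted). Let $\mu\in(0,1)$ be arbitrary; in particular, (B1) may hold. Let $0<\gamma\le1/72$ and

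$$A(a,b)=(0,\,b^{1/3}-1),$$

with the real cube root. This operator is monotone and uniformly continuous, and $\Gamma=\{(a,b):b=1\}$. Put

$$w(s)=J^{-1}(1,s)=\frac{(1,s^3)}{\sqrt{1+s^4}},\qquad g(s)=\frac{s}{(1+s^4)^{1/6}},$$

so that $Aw(s)=(0,g(s)-1)$. For $|s|\le1$, we have $|g(s)|<1$ and

$$g'(s)=\frac{1+s^4/3}{(1+s^4)^{7/6}}\ge\frac13,\qquad\|w'(s)\|=\frac{\|(-2s^3,\,3s^2+s^6)\|}{(1+s^4)^{3/2}}\le6s^2 .$$

Let $x=w(s)$ with $-1\le s\le0$, and let $0<t\le\gamma$. Then $y=Y(x,t)=w(\sigma)$ with $\sigma=s+t(1-g(s))$, so $0<\sigma-s\le2t$. If $\sigma\ge0$, then $[s,\sigma]\subset[-2t,2t]$, and

$$\mu\|x-y\|\le24\mu t^2(\sigma-s)<\frac t3(\sigma-s)\le t\|Ax-Ay\| .$$

So every step with $\sigma\ge0$ is rejected. This has two consequences.

(a) At $x_1=w(0)=(1,0)$, every step is rejected and *the line search never terminates*. This contradicts [5, Lemma 3.4].

(b) From $x_1=w(-1)$, *every line search terminates, but the iterates stay away from $\Gamma$*. To see this, suppose that $x_n=w(s)$ with $-1\le s<0$. The operator $A$ is Lipschitz continuous near $x_n$, and $Y(x_n,t)\to x_n$ as $t\to0$, so the search terminates. The accepted step has $\sigma<0$. Then $z_n=w(\zeta)$ with

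$$\zeta=s+\alpha_n(1-g(\sigma))\in(s,\sigma).$$

Hence $x_{n+1}=w(s')$ with $s'=-\beta_n+(1-\beta_n)\zeta\in[-1,0)$. By induction, every $x_n$ has a negative second coordinate, so $\operatorname{dist}(x_n,\Gamma)>1$ for all $n$.

For any other $\gamma>0$, the operator $A/(72\gamma)$ gives the same conclusions.

**Example 4.2** (The bound in (B1) cannot be raised in this space). Let $1/3<\mu<1$, $\gamma=\mu/\sqrt2$ and

$$A(a,b)=(a-b)\,(1,-1).$$

This operator is linear and monotone, with Lipschitz constant $\|(1,-1)\|_4^2=\sqrt2$. So (B2) holds and $\alpha_n=\gamma$ for all $n$. Here $\Gamma=\{(a,b):a=b\}$. For $w(s)=J^{-1}(1+s,1-s)$, a direct computation gives

$$\gamma Aw(s)=\mu s\,\psi(s)\,(1,-1),\qquad\psi(s)=\frac{3+s^2}{\sqrt{1+6s^2+s^4}}\in(1,3].$$

Start at $x_1=w(1)$. Then $x_n=w(\xi_n)$, $y_n=w(\sigma_n)$ and $z_n=w(m_n\xi_n)$, where $\xi_1=1$ and

$$
\begin{gathered}
\sigma_n=(1-\mu\psi(\xi_n))\xi_n,\qquad m_n=1-\mu\psi(\sigma_n)\big(1-\mu\psi(\xi_n)\big),\\
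\xi_{n+1}=\beta_n+(1-\beta_n)m_n\xi_n .
\end{gathered}
$$

Since $m_n\ge1-3\mu(1-\mu)\ge1/4$, every $\xi_n$ is positive.

Suppose that $\{x_n\}$ converges to a point of $\Gamma$. Then $Ax_n\to0$, so $\xi_n\to0$ and $\sigma_n\to0$. Therefore

$$(1-\beta_n)m_n\to1+3\mu(3\mu-1)>1 .$$

The positive sequence $\{\xi_n\}$ is then eventually increasing, which contradicts $\xi_n\to0$.

**Remark 4.3.** We compare our argument with earlier work.

1. The examples correspond to two steps in [5]. First, the passage from (3.7) to (3.8) there infers $\|Jx-Jy\|/t\to0$ from $\|x-y\|/t\to0$. Uniform continuity of $J$ does not give this, and (B2) supplies the missing limit. Second, the use made of (3.16) there requires $2\kappa^2\mu^2<\tau$, which is not among the hypotheses. Here $\kappa$ is a constant with $\phi(y,w)\le2\kappa^2\|Jy-Jw\|^2$ for all $y,w$.

2. Condition (B1) is no stronger than that tacit requirement. Indeed, for $Jw=Jy+J(x-y)/(2\kappa^2)$, identity (2.2) gives
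$$\phi(x,y)\ge2\langle Jw-Jy,x-y\rangle-\phi(y,w)\ge\frac{\|x-y\|^2}{2\kappa^2}.$$
So $\tau\ge1/(2\kappa^2)$, and $2\kappa^2\mu^2<\tau$ implies $\mu<\tau$.

3. Lemma 3.5 is Tseng's estimate [1], in the Banach space form due to Shehu [2]. The use of the last rejected step also goes back to [1]. Lemma 2.3 is the Corson–Klee observation; see [14, Chapter 1].

4. Formula (2.4) is the bias–variance identity for Bregman distances; compare [15]. Absorbing the residual, divided by $\beta_n$, into the error term of a Halpern recursion is a known device, close in spirit to [7,8]. Our simplification lies in combining the two through (3.7), and in Lemma 3.4.

5. The damped step in Algorithm 3.8 follows the projection and contraction methods of He [16] and of Solodov and Tseng [17]. The use of $J(x-y)$ is familiar from metric projections and metric resolvents [9].

6. Dang and Lan [18] studied how non-Euclidean extragradient methods depend on the smoothness of both the operator and the distance generating function. Muñoz García and Roldán [19] used a cube root operator to show that a different line search, for the forward-reflected-backward method, can fail to terminate in the Euclidean plane.

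## 5 Conclusion

Theorem 3.8 of [5] fails in the stated generality, for two independent reasons. It holds under the additional conditions (B1) and (B2), and hence without any addition in Hilbert spaces. Its conclusion also holds under the original hypotheses for Algorithm 3.8. In each case, the proof consists of one lemma on the line search, one descent estimate and the recursion (3.7). We do not claim that (B1) and (B2) are necessary for each individual problem.
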